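\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts}
\usepackage{amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{defn}{Definition}

\begin{document}

\title{A Short Proof for Database Matching\\ Under Column Deletions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An anonymized database can be matched with a shuffled copy of itself even when the copy has lost columns at unknown locations. Bakırtaş and Erkip gave an achievable database growth rate for this problem when some of the deletion locations are revealed. In this work, a short proof of their theorem is presented. Each pair of rows receives a score, computed in one left-to-right pass. The score of a non-matching pair has mean at most one, and the score of a matching pair is at least a product of \textit{i.i.d.} factors whose expected logarithm is exactly the claimed rate. Markov's inequality and the weak law of large numbers finish the proof, with no typical sets, supersequence counts or binomial estimates. Separately, the known larger rate that exploits the common deletion pattern of the rows is rederived without a deletion detection step.
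\end{abstract}

\section{Introduction}
\label{sec:introduction}

Removing the names from a database does not protect its users if an attacker can align its rows with those of a correlated public database \cite{narayanan}. The limits of such attacks on random databases were studied by Cullina \textit{et al.} \cite{cullina} and by Shirani \textit{et al.} \cite{shirani}, the latter in terms of the exponential rate at which the number of users may grow with the number of attributes. In \cite{be21}, Bakırtaş and Erkip introduced synchronization errors into this problem: columns are deleted at random, and only some of the deletions are revealed. Their main result is an achievable growth rate, restated below as Theorem~\ref{thm:main}.

We know of two earlier routes to this theorem. The proof in \cite{be21} follows Diggavi and Grossglauser \cite{diggavi}. It controls the numbers of retained and detected columns, reduces to fixed values of both by monotonicity, and restricts attention to typical rows. It then bounds collisions using the supersequence count of Chv\'atal and Sankoff \cite{chvatal} and an entropy estimate for a binomial sum, and finally sends three tolerances to zero. The second route, developed by the same authors in \cite{be22,be23adv,be23}, reaches the larger rate $(1-\delta)H(X)$, where $\delta$ is the deletion probability. It uses an anti-concentration estimate to show that the column histograms are distinct, recovers the deletion pattern from them, and then runs a typicality argument for the erasure channel. The histogram step needs the number of rows to grow at least polynomially in the number of columns.

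In this paper, we prove the theorem with a single score in place of these tools. Think of a gambler who reads a row of the first database and bets, at fair odds, that its next entry is the first not yet matched entry of a given row of the second database. If the two rows belong to different users, the game is fair. If they belong to the same user, the gambler wins at least as many bets as there are retained columns, and the resulting wealth grows at least at the rate of \cite{be21}. The proof is self-contained and covers every parameter value in the theorem, including growth rate zero.

The ideas behind this score are classical. Greedy subsequence matching is standard for the deletion channel \cite{diggavi,mitzenmacher}, and it also underlies the count in \cite{chvatal}. Comparing a likelihood ratio with a threshold goes back to Shannon \cite{shannon}, replacing the true channel by a tractable auxiliary one is a familiar device \cite{arnold}, and the betting interpretation is Kelly's \cite{kelly}. Our contribution is to build the likelihood ratio from the greedy scan, so that nothing has to be counted. The rates themselves are not new.

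Section~\ref{sec:formulation} recalls the model. Section~\ref{sec:rates} contains the theorem and its entire proof. Section~\ref{sec:database}, which that proof does not use, gives a histogram-free argument for the larger rate. Section~\ref{sec:conclusion} concludes.

\medskip
\noindent{\em Notation:} We write $[n]=\{1,\dots,n\}$. For a row $\mathbf{x}$ and $S\subseteq[n]$, $\mathbf{x}(S)$ lists the entries indexed by $S$ in their original order. Logarithms are binary, $H$ and $H_b$ are the entropy and binary entropy functions, and $[t]^+=\max\{t,0\}$. We take $0\log0=0$ and $0^0=1$.

\section{Problem Formulation}
\label{sec:formulation}

The model is that of \cite{be21}.

\begin{defn}{(Unlabeled Database)}
The database $\mathcal{C}^{(1)}$ is an $m\times n$ matrix with rows $\mathbf{X}_1,\dots,\mathbf{X}_m$. Its entries $X_{i,j}$ are independent copies of a random variable $X$ with distribution $p_X$ on a finite alphabet $\mathfrak{X}$. We write $q=|\mathfrak{X}|$.
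\end{defn}

\begin{defn}{(Deletion and Detection Patterns)}
Column $j$ is \textit{deleted} ($D_j=1$) with probability $\delta$ and \textit{retained} ($D_j=0$) otherwise. A deleted column is \textit{detected} ($A_j=1$) with probability $\alpha$. In all other cases $A_j=0$. The pairs $(D_j,A_j)$, $j\in[n]$, are \textit{i.i.d.} and independent of $\mathcal{C}^{(1)}$. We write $\mathbf{D}^n$ and $\mathbf{A}^n$ for the two patterns, $S_0$ for the set of retained columns, and $K=|S_0|$.
\end{defn}

\begin{defn}{(Column Deleted Labeled Database)}
Let $\Theta$ be an unknown permutation of $[m]$. The database $\mathcal{C}^{(2)}$ has rows $\mathbf{Y}_1,\dots,\mathbf{Y}_m$ given by
$$\mathbf{Y}_{\Theta(i)}=\mathbf{X}_i(S_0).$$
We call $\mathbf{X}_i$ and $\mathbf{Y}_{\Theta(i)}$ \textit{matching rows}. Our bounds hold uniformly over fixed $\Theta$, and hence also for a random $\Theta$ independent of the entries and patterns.
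\end{defn}

\begin{defn}{(Successful Matching Scheme)}
A \textit{matching scheme} computes a map $\hat\Theta:[m]\to[m]$ from $(\mathcal{C}^{(1)},\mathcal{C}^{(2)},\mathbf{A}^n)$. It is \textit{successful} if, for $I$ uniform on $[m]$,
$$P_e=P(\hat\Theta(I)\ne\Theta(I))\to0\quad\text{as }n\to\infty.$$
\end{defn}

\begin{defn}{(Achievable Database Growth Rate)}
A rate $R\ge0$ is \textit{achievable} if a successful scheme exists for every sequence $m=m_n$ with $\frac1n\log m\to R$.
\end{defn}

\section{Achievable Database Growth Rates}
\label{sec:rates}

Our scheme scores every pair of rows and gives each row of $\mathcal{C}^{(1)}$ its highest-scoring partner.

\begin{thm}[{\cite[Theorem 1]{be21}}]\label{thm:main}
Let $\delta<1-\frac1q$ and $\alpha\in[0,1]$, and set
\begin{align*}
R^*=(1-\alpha\delta)&\left(H(X)-H_b\left(\frac{1-\delta}{1-\alpha\delta}\right)\right)\\
&-(1-\alpha)\delta\log(q-1).
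\end{align*}
Then every database growth rate $R<[R^*]^+$ is achievable.
\end{thm}

The form of $R^*$ suggests the score. Let
$$u=\frac{1-\delta}{1-\alpha\delta},\qquad v=\frac{1-u}{q-1},$$
so that $u$ is the probability that an undetected column is retained. Since $u\ge1-\delta>\frac1q$, we have
\begin{equation}\label{eq:uv}
u+(q-1)v=1,\qquad 0\le v<\tfrac1q<u.
\end{equation}
Expanding $H_b(u)$ and using $(1-\alpha\delta)(1-u)=(1-\alpha)\delta$ gives
\begin{align}
R^*={}&(1-\delta)\big(H(X)+\log u\big)\notag\\
&+(1-\alpha)\delta\big(H(X)+\log v\big).\label{eq:rate}
\end{align}
Thus a retained column should earn $u/p_X(x)$ and an undetected deleted column should earn $v/p_X(x)$, where $x$ is the entry in that column.

\begin{proof}
Since rates are nonnegative, we may assume $0\le R<R^*$.

\textit{Matching scheme.} Given a row $\mathbf{x}$ of $\mathcal{C}^{(1)}$ and a row $\mathbf{y}$ of $\mathcal{C}^{(2)}$, pad $\mathbf{y}$ on the right with copies of a fixed symbol of $\mathfrak{X}$, and put a pointer on its first entry. Start with score $1$ and visit the positions $j$ with $A_j=0$ in increasing order.
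\begin{itemize}
\item If $x_j$ equals the entry under the pointer, call $j$ a \textit{hit}, multiply the score by $u/p_X(x_j)$, and advance the pointer by one.
\item Otherwise, multiply the score by $v/p_X(x_j)$ and leave the pointer where it is.
\end{itemize}
Denote the final score by $L(\mathbf{x},\mathbf{y})$. Let $\hat\Theta(i)$ be an index $l$ that maximizes $L(\mathbf{X}_i,\mathbf{Y}_l)$. Now fix $i$.

\textit{Non-matching rows.} If $l\ne\Theta(i)$, then $\mathbf{X}_i$ is independent of $(\mathbf{Y}_l,\mathbf{A}^n)$. Given this pair and the entries of $\mathbf{X}_i$ read so far, the pointer is determined, and exactly one of the $q$ symbols would make the next position a hit. The next entry has distribution $p_X$, which cancels the denominator of the next factor. That factor therefore has conditional mean at most $u+(q-1)v=1$, with equality if $p_X$ has full support. Hence
\begin{equation}\label{eq:wrong}
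\mathbb{E}\,L(\mathbf{X}_i,\mathbf{Y}_l)\le1.
\end{equation}

\textit{Matching rows.} If $l=\Theta(i)$, then for each $k\le K$ there are at least $k$ hits once the $k$\textsuperscript{th} retained position has been read. Indeed, by induction the scan reaches that position with at least $k-1$ hits. If it has exactly $k-1$, the pointer is on the $k$\textsuperscript{th} entry of $\mathbf{Y}_l$, which is the very entry being read, so a hit occurs.

Thus at least $K$ of the $N=n-\sum_jA_j$ visited positions are hits. Since $u>v$,
\begin{equation}\label{eq:right}
L(\mathbf{X}_i,\mathbf{Y}_{\Theta(i)})\ge\frac{u^Kv^{N-K}}{\prod_{j:A_j=0}p_X(X_{i,j})}=\prod_{j=1}^nZ_j,
\end{equation}
where
$$Z_j=\begin{cases}
u/p_X(X_{i,j}),& D_j=0,\\
v/p_X(X_{i,j}),& D_j=1,\ A_j=0,\\
1,& A_j=1.
\end{cases}$$
The $Z_j$ are \textit{i.i.d.} The first two cases have probabilities $1-\delta$ and $(1-\alpha)\delta$, independently of $X_{i,j}$, so $\mathbb{E}\log Z_j=R^*$ by \eqref{eq:rate}. (If $v=0$, the second case has probability zero.)

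\textit{Probability of error.} Fix $\rho\in(R,R^*)$. If $\hat\Theta(i)\ne\Theta(i)$, then either the matching row scores less than $2^{n\rho}$ or some non-matching row scores at least $2^{n\rho}$. By \eqref{eq:right}, and by Markov's inequality applied to \eqref{eq:wrong},
$$P(\hat\Theta(i)\ne\Theta(i))\le P\Big(\frac1n\sum_{j=1}^n\log Z_j<\rho\Big)+m2^{-n\rho}.$$
The right-hand side is the same for every $i$. Its first term vanishes by the weak law of large numbers, and its second term vanishes because $\frac1n\log m\to R<\rho$.
\end{proof}

The two extreme cases noted in \cite{be21} follow by substitution, for $\delta<1-\frac1q$.

\begin{cor}{(No Deletion Location Information)}
For $\alpha=0$, all rates below $[H(X)-H_b(\delta)-\delta\log(q-1)]^+$ are achievable.
\end{cor}

\begin{cor}{(Full Deletion Location Information)}
For $\alpha=1$, all rates below $(1-\delta)H(X)$ are achievable.
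\end{cor}

The proof never compares the deletion patterns of different rows. Like the proof in \cite{be21}, it therefore also applies when each row of $\mathcal{C}^{(2)}$ has its own deletion and detection patterns. For uniform binary entries and $\alpha=0$, it recovers the deletion channel rate $1-H_b(\delta)$ of \cite{diggavi}.

\section{Matching Without Deletion Detection}
\label{sec:database}

By \eqref{eq:uv}, \eqref{eq:rate} and $H(X)\le\log q$, we have $R^*\le(1-\delta)H(X)$. The latter rate is achievable when the rows share their deletion pattern, as shown by means of histograms in \cite[Corollary 1]{be22}. Here we observe that the pattern need not be detected at all. There are only $2^n$ patterns, and a union bound over them is harmless once $m\ge n$.

Call a permutation $\pi$ of $[m]$ \textit{consistent} if there is a set $S\subseteq[n]$ with $\mathbf{X}_i(S)=\mathbf{Y}_{\pi(i)}$ for all $i$. The true permutation $\Theta$ is consistent, with $S=S_0$.

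\begin{thm}\label{thm:consistent}
If $0<R<(1-\delta)H(X)$, then every scheme that outputs a consistent permutation is successful.
\end{thm}

\begin{proof}
Extend $p_X$ to words as a product distribution, and let $\eta_k$ be the largest probability of a set of at most $m$ words of length $k$. Fix $\rho$ with $R<\rho<(1-\delta)H(X)$. Words of probability at most $2^{-n\rho}$ contribute at most $m2^{-n\rho}$ to such a set. Therefore
$$\mathbb{E}\,\eta_K\le m2^{-n\rho}+P\big(p_X(\mathbf{X}_1(S_0))>2^{-n\rho}\big)\to0,$$
by the weak law applied to $-\sum_j(1-D_j)\log p_X(X_{1,j})$.

Fix $\epsilon\in(0,\frac13)$. Let $F$ be the event that some consistent $\pi$ differs from $\Theta$ in at least $3\epsilon m$ places. On $F$, the permutation $\sigma=\Theta^{-1}\circ\pi$ moves at least $3\epsilon m$ indices, and $\mathbf{X}_i(S)=\mathbf{X}_{\sigma(i)}(S_0)$ for all $i$ and some $S$ of size $K$. From each cycle of $\sigma$ of length $\ell\ge2$, choose $\lfloor\ell/2\rfloor\ge\ell/3$ indices, no two of them cyclically adjacent. This gives a set $T$ with $|T|\ge\epsilon m$ and $\sigma(T)\cap T=\emptyset$, so that
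\begin{equation}\label{eq:witness}
\mathbf{X}_i(S)\in\{\mathbf{X}_{i'}(S_0):i'\notin T\}\quad\text{for all }i\in T.
\end{equation}

Now condition on $\mathbf{D}^n$, and fix $S$ and $T$ with $|S|=K$ and $|T|\ge\epsilon m$. Given the rows outside $T$, the set in \eqref{eq:witness} is a fixed set of at most $m$ words, and the words $\mathbf{X}_i(S)$, $i\in T$, are \textit{i.i.d.} with distribution $p_X$. So \eqref{eq:witness} has probability at most $\eta_K^{\epsilon m}$. There are at most $2^{n+m}$ pairs $(S,T)$, and $m\ge n$ for large $n$ because $R>0$. Hence
$$P(F\mid\mathbf{D}^n)\le\min\{1,(4\eta_K^\epsilon)^m\}\le4\eta_K^\epsilon.$$
Jensen's inequality now gives $P_e\le3\epsilon+4(\mathbb{E}\,\eta_K)^\epsilon\to3\epsilon$, and $\epsilon$ was arbitrary.
\end{proof}

This argument needs $R>0$, whereas Section~\ref{sec:rates} does not. It also says nothing about finding a consistent permutation efficiently, for which the histograms of \cite{be22} remain useful.

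\section{Conclusion}
\label{sec:conclusion}

We have proved the achievability theorem of Bakırtaş and Erkip from two properties of one score: its mean is at most one for non-matching rows, and it dominates an \textit{i.i.d.} product for matching rows. The achievable rate appears as the expected logarithm of a single factor of that product. We have also shown that, at positive rates below $(1-\delta)H(X)$, any permutation consistent with the two databases matches almost all rows correctly with high probability.

\end{document}
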